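\documentclass[a4paper,12pt]{article}

\usepackage{amssymb,amsthm,amsmath}
\usepackage{times}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\tos}{\rightrightarrows}
\newcommand{\inner}[2]{\langle #1,#2 \rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\newcommand{\cones}{\cone_{\circ}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Minty--Rockafellar Theorem for $D$-Maximal Pseudomonotone Operators}
\author{Claude}
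\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we characterize $D$-maximal pseudomonotonicity by a range condition, as Minty and Rockafellar did for maximal monotonicity. Bueno and Cotrina described $D$-maximality by an equality of graphs involving the pseudomonotone polar. We reduce that equality, in any Banach space, to closedness of the set of zeros and solvability of variational inequalities. In reflexive spaces, for convex or open domains, we then remove the polar from the criterion: it becomes an identity for the range of $I+r\Sigma\circ T$, where $\Sigma$ is the subdifferential of the dual norm and $r>0$ is fixed. The proof rests on a Minty parametrization that needs no continuity of $T$. The identity involves an exceptional set, which we show to be unavoidable. We conclude by determining when this set is empty.
\end{abstract}

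\section{Introduction}
Maximality of a monotone operator $T$ on a reflexive space has two classical descriptions. One says that $T$ equals its monotone polar~\cite{BSML}. The other, due to Minty~\cite{Minty} and Rockafellar~\cite{Rock}, says that the sum of $T$ and the duality map is surjective. The latter turns maximality into an existence statement, and it yields the resolvent and a parametrization of the graph.

For operators that are pseudomonotone in the sense of Karamardian~\cite{Kar}, Hadjisavvas~\cite{Had03} introduced $D$-maximality and gave sufficient conditions of continuity type. Bueno and Cotrina~\cite{BC} obtained the description by polarity: $T$ is $D$-maximal if, and only if, $\widehat T=(\widehat T)^\rho_D$. Maximality in other generalized monotone classes is studied in~\cite{AE,BCq,CER}, and De Pascale and Pegon~\cite{DPP} recently identified the maximal cyclically quasimonotone operators in finite dimension. Brito, Lara and Yuan~\cite{BLY} proved that $I+cT$ is surjective for pseudomonotone operators with a zero, under semicontinuity and convexity hypotheses. However, the range of $I+cT$ changes when the values of $T$ are rescaled, whereas $D$-maximality does not. We know of no earlier characterization of $D$-maximality by a range.

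Our purpose is to provide one. Let $\Sigma$ be the subdifferential of the dual norm; in a Hilbert space, $\Sigma(x^*)=x^*/\|x^*\|$ for $x^*\ne0$, and $\Sigma(0)$ is the closed unit ball $\B$. Fix $r>0$. For a closed convex domain $D$ in a suitably normed reflexive space, Theorem~\ref{teo:main} states that $T$ is $D$-maximal if, and only if, its set of zeros is closed and
\[
\ran(I+r\Sigma\circ T)=(D+r\B)\setminus E_r(T).
\]
The exceptional set $E_r(T)$ is defined through the Minty variational inequality on balls of radius $r$. The theorem also covers arbitrary convex domains and arbitrary open domains, and it assumes no continuity, boundedness or cyclic property of $T$. For functions, the use of a ball in place of a quadratic penalty appears in the regularization of Daniilidis and Salas~\cite{DS} and in the ball-proximal method of Gruntkowska, Li, Rane and Richt\'arik~\cite{GLRR}.

The material is arranged as follows. In section 3 we construct a resolvent and a Minty parametrization. In section 4 we characterize $D$-maximality, first for every Banach space and every domain, and then by the identity above. Section 5 shows that $E_r(T)$ cannot be omitted, and bounds the set of points where it originates. In section 6 we identify the operators for which Minty's theorem holds without exceptions.

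\section{Preliminary definitions and results}
Let $X$ be a real Banach space with dual $X^*$, and write $\inner{x}{x^*}=x^*(x)$. The closed unit ball of $X$ is $\B$, and $B(z,r)=z+r\B$, always with $r>0$. A \emph{convex body} is a bounded closed convex set with non-empty interior. For a set $A$, we denote by $\co(A)$ its convex hull, and by $\cone(A)$ and $\cones(A)$ the sets of non-negative and of positive multiples of its elements. An operator $T:X\tos X^*$ is identified with its graph, and $Z_T=\{x: 0\in T(x)\}$.

Given $(x,x^*),(y,y^*)\in X\times X^*$, put $a=\inner{y-x}{x^*}$ and $b=\inner{x-y}{y^*}$. The two pairs are \emph{quasimonotonically related} if $\min\{a,b\}\le0$. They are \emph{pseudomonotonically related} if $\min\{a,b\}<0$ or $a=b=0$, which is the same as
\begin{equation}\label{eq:sign}
\sgn\inner{y-x}{x^*}\le\sgn\inner{y-x}{y^*}.
\end{equation}
We call them \emph{tied} if the first relation holds and the second fails, that is, if $\min\{a,b\}=0<\max\{a,b\}$.

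The polars $T^\nu$ and $T^\rho$ consist of the pairs that are, respectively, quasimonotonically and pseudomonotonically related to all elements of $T$~\cite{BCq,BC}. With
\[
V_T(x)=\{y\in X:\exists\,y^*\in T(y),\ \inner{x-y}{y^*}>0\},
\]
the definitions give
\begin{equation}\label{eq:nu}
T^\nu(x)=\{x^*\in X^*:\inner{y-x}{x^*}\le0,\ \forall\,y\in V_T(x)\}.
\end{equation}
They also show that $T^\nu$ has closed graph, that $T^\rho(x)$ is convex and invariant under positive scaling, and that $Z_{T^\rho}=\{x:V_T(x)=\emptyset\}$ is closed.

Throughout the paper, $T$ is a non-empty \emph{pseudomonotone} operator, that is, $T\subset T^\rho$, and
\[
D=\dom(T),\qquad Z=\{x\in D:V_T(x)=\emptyset\}.
\]
Thus $Z_T\subset Z$ and $Z$ is closed in $D$. A subscript $D$ denotes restriction to $D$.

Following~\cite{Had03}, two pseudomonotone operators are \emph{equivalent} if they have the same domain and the same zeros, and their values generate the same cones at all other points. The operator $T$ is \emph{$D$-maximal} if some equivalent operator has no proper pseudomonotone extension with domain $D$. The largest operator equivalent to $T$ is $\widehat T$, where $\widehat T(x)=T^\rho(x)$ for $x\in Z_T$ and $\widehat T(x)=\cones(T(x))$ otherwise. It satisfies
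\begin{equation}\label{eq:chain}
T\subset\widehat T\subset(\widehat T)^\rho_D\subset T^\rho_D,
\end{equation}
see~\cite[Section 5]{BC}. The result that we shall strengthen is the following.

\begin{theorem}[{\cite[Theorem 5.2]{BC}}]\label{teo:BC}
A pseudomonotone operator $T$ is $D$-maximal if, and only if, $\widehat T=(\widehat T)^\rho_D$.
\end{theorem}

For $F:X\tos X^*$ and $K\subset X$, the solution sets of the Stampacchia and Minty variational inequalities are
\begin{align*}
S(F,K)&=\{x\in K:\exists\,x^*\in F(x),\ \inner{y-x}{x^*}\ge0,\ \forall\,y\in K\},\\
M(F,K)&=\{x\in K:V_F(x)\cap K=\emptyset\}.
\end{align*}
Equivalent operators have the same Stampacchia solutions, and $S(T,K)\subset M(T,K\cap D)=M(T,K)\cap D$.

Define $\Sigma:X^*\tos X$ by $\Sigma(x^*)=\{u\in\B:\inner{u}{x^*}=\|x^*\|\}$. A point $x$ minimizes $x^*$ over $B(z,r)$ exactly when $z\in x+r\Sigma(x^*)$. Therefore
\begin{equation}\label{eq:range}
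R_r(F):=\ran(I+r\Sigma\circ F)=\{z\in X:S(F,B(z,r))\ne\emptyset\}.
\end{equation}
Several results use the hypothesis
\begin{itemize}
\item[(H)] $X$ is reflexive, and the norms of $X$ and $X^*$ are locally uniformly rotund.
\end{itemize}
It holds in Hilbert spaces. Every reflexive space satisfies it after an equivalent renorming~\cite{Troy,DGZ}, and renorming does not affect $D$-maximality.

Under (H), the norm of $X$ is G\^ateaux differentiable away from $0$. For $x^*\neq0$, the set $\Sigma(x^*)$ consists of one unit vector, with which we identify it. Two non-zero functionals have the same image under $\Sigma$ only if they are positive multiples of each other. Moreover, if $\|x^*\|=1$, $u=\Sigma(x^*)$, $\|v_k\|\le1$ and $\|y_k^*\|\le 1$, local uniform rotundity gives
\begin{equation}\label{eq:lur}
\inner{v_k}{x^*}\to1\ \Longrightarrow\ v_k\to u,\qquad
\inner{u}{y_k^*}\to1\ \Longrightarrow\ y_k^*\to x^*.
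\end{equation}
It follows that $\Sigma$ is a homeomorphism between the unit spheres, for the norm topologies.

\section{The ball resolvent}
We call $D$ \emph{admissible} if it is open relative to $\co(D)$. Convex sets and open sets are admissible. In this section $D$ is admissible, so that, for $x\in D$ and $q\in\co(D)$, the point $x+t(q-x)$ lies in $D$ for all small $t>0$. The set that we are going to parametrize is
\[
G=\{(x,x^*)\in T^\nu: x\in D\setminus Z,\ \|x^*\|=1\}.
\]

\begin{lemma}\label{lem:sep}
Let $x\in D\setminus Z$.
\begin{enumerate}
\item If $q\in\co(V_T(x))$, then $x+t(q-x)\in V_T(x)$ for all small $t>0$.
\item If $K$ is a convex body and $x\in M(T,K)$, then there is $x^*$ such that $(x,x^*)\in G$ and $x$ minimizes $x^*$ over $K$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $q$ as a convex combination of points $p_1,\dots,p_m$, with $(p_i,p_i^*)\in T$ and $\inner{x-p_i}{p_i^*}>0$. For small $t\in\,]0,1[$, the point $w=x+t(q-x)$ lies in $D$ and satisfies $\inner{w-p_i}{p_i^*}>0$ for all $i$. Take $w^*\in T(w)$. Pseudomonotonicity gives $\inner{p_i-w}{w^*}<0$ for all $i$, hence $\inner{q-w}{w^*}<0$. As $x-w$ is a negative multiple of $q-w$, item {\it 1} follows.

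In item {\it 2}, the non-empty convex set $\co(V_T(x))$ is disjoint from $K$, by item {\it 1} and the convexity of $K$. Since $K$ has interior points, there is a unit functional $x^*$ with $\sup_{V_T(x)}x^*\le\inf_K x^*$. The point $x$ belongs to $K$ and, by item {\it 1}, to the closure of $V_T(x)$. So both sides equal $\inner{x}{x^*}$, and~\eqref{eq:nu} gives $x^*\in T^\nu(x)$.
\end{proof}

The operator $T^\nu_D$ need not be quasimonotone, since $T^\nu(x)=X^*$ for $x\in Z$. The key fact is that pairs of points of $Z$ are the only obstruction.

\begin{proposition}\label{pro:key}
Let $(x,x^*),(y,y^*)\in T^\nu_D$, with $x\notin Z$. Then these pairs are quasimonotonically related.
\end{proposition}
\begin{proof}
Suppose that $\inner{y-x}{x^*}>0$ and $\inner{x-y}{y^*}>0$. Since $x\notin Z$, there is $(p,p^*)\in T$ with $\inner{x-p}{p^*}>0$. Choose $\lambda\in\,]0,1[$ so small that $q=(1-\lambda)y+\lambda p$ satisfies $\inner{q-x}{x^*}>0$. Then choose $t\in\,]0,1[$ so small that $w=x+t(q-x)$ lies in $D$ and
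\[
\inner{w-x}{x^*}>0,\qquad\inner{w-y}{y^*}>0,\qquad\inner{w-p}{p^*}>0.
\]
Take $w^*\in T(w)$. The definition of $T^\nu$, used twice, and the pseudomonotonicity of $T$ yield
\[
\inner{x-w}{w^*}\le0,\qquad\inner{y-w}{w^*}\le0,\qquad\inner{p-w}{w^*}<0.
\]
Adding these inequalities with the positive weights $1-t$, $t(1-\lambda)$ and $t\lambda$, we obtain $0<0$.
\end{proof}

The next existence result is well known, see~\cite{DH,John}. We include its short proof.

\begin{lemma}\label{lem:kkm}
If $K\subset D$ is non-empty, convex and weakly compact, then $M(T,K)\ne\emptyset$.
\end{lemma}
\begin{proof}
The set $M(T,K)$ is the intersection of the weakly compact sets $C(y,y^*)=\{x\in K:\inner{x-y}{y^*}\le0\}$, over $(y,y^*)\in T$ with $y\in K$. Consider finitely many such pairs $(y_i,y_i^*)$ and a convex combination $x$ of the $y_i$. If $x$ belonged to no $C(y_i,y_i^*)$, any $x^*\in T(x)$ would satisfy $\inner{y_i-x}{x^*}<0$ for all $i$, which is impossible. The Knaster--Kuratowski--Mazurkiewicz lemma now gives the finite intersection property.
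\end{proof}

Consider the sets
\[
\Lambda_r(T)=\{z\in X:M(T,B(z,r)\cap D)\ne\emptyset\},\qquad
\Omega_r=\Lambda_r(T)\setminus(Z+r\B).
\]
Clearly $Z+r\B\subset\Lambda_r(T)\subset D+r\B$. By Lemma~\ref{lem:kkm},
\begin{equation}\label{eq:Lambda}
\Lambda_r(T)=D+r\B\quad\text{if $X$ is reflexive and $D$ is closed and convex.}
\end{equation}

\begin{theorem}\label{teo:param}
Assume {\rm(H)}, and let $D$ be admissible and $r>0$. Then
\[
\Phi_r(x,x^*)=x+r\Sigma(x^*)
\]
is a homeomorphism from $G$ onto $\Omega_r$. Its inverse $z\mapsto(P_r(z),n_r(z))$ satisfies
\[
M(T,B(z,r)\cap D)=\{P_r(z)\}.
\]
If $X$ is a Hilbert space, then $\|n_r(z)-n_r(z')\|^2\le\frac2r\|z-z'\|$ for all $z,z'\in\Omega_r$.
\end{theorem}
\begin{proof}
Let $(x,x^*)\in G$, $z=\Phi_r(x,x^*)$ and $B=B(z,r)$. Since $x$ is the only minimizer of $x^*$ over $B$, we have $\inner{y-x}{x^*}>0$ for all $y\in B\setminus\{x\}$. Thus $x\in M(T,B\cap D)$, by~\eqref{eq:nu}. If there were $y\in B\cap Z$, then $(x,x^*)$ and $(y,-x^*)\in T^\nu_D$ would contradict Proposition~\ref{pro:key}. Hence $z\in\Omega_r$.

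Conversely, let $z\in\Omega_r$ and take any $x\in M(T,B(z,r)\cap D)$. Then $x\notin Z$, and Lemma~\ref{lem:sep} provides $x^*$ with $(x,x^*)\in G$ and $\Phi_r(x,x^*)=z$. So $\Phi_r$ is onto, and uniqueness of the Minty solution will follow from injectivity.

Now take $(x,x^*),(y,y^*)\in G$, and put $u=\Sigma(x^*)$, $v=\Sigma(y^*)$, $z=x+ru$ and $z'=y+rv$. Then
\begin{align*}
\inner{y-x}{x^*}&=\inner{z'-z}{x^*}+r(1-\inner{v}{x^*}),\\
\inner{x-y}{y^*}&=\inner{z-z'}{y^*}+r(1-\inner{u}{y^*}).
\end{align*}
One of these numbers is non-positive, by Proposition~\ref{pro:key}. Therefore
\begin{equation}\label{eq:est}
0\le\min\{1-\inner{v}{x^*},\,1-\inner{u}{y^*}\}\le\frac{\|z-z'\|}{r}.
\end{equation}
If $z=z'$, this forces $u=v$, whence $x^*=y^*$ and $x=y$. Thus $\Phi_r$ is injective.

The map $\Phi_r$ is continuous because $\Sigma$ is continuous on the unit sphere. For the inverse, let $(y_k,y_k^*)\in G$ and $v_k=\Sigma(y_k^*)$, with $y_k+rv_k\to z$. Split the indices according to which term attains the minimum in~\eqref{eq:est}. By~\eqref{eq:lur}, $v_k\to u$ along the first class and $y_k^*\to x^*$ along the second. These two convergences are equivalent, so both hold along the whole sequence, and $y_k\to z-ru=x$.

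In a Hilbert space, both terms of the minimum in~\eqref{eq:est} equal $\frac12\|x^*-y^*\|^2$, which gives the last assertion.
\end{proof}

We call $P_r$ the \emph{ball resolvent} of $T$. In a Hilbert space, $n_r(z)=(z-P_r(z))/r$.

\begin{example}
Let $T(x_1,x_2)=\{(-x_2,x_1)\}$ on the Euclidean plane. Then $Z=\{0\}$, and Pythagoras' theorem gives $\|P_r(z)\|=(\|z\|^2-r^2)^{1/2}$ for $\|z\|>r$. Hence the H\"older exponent $1/2$ in Theorem~\ref{teo:param} is optimal.
\end{example}

\section{On $D$-maximality}
We begin with arbitrary domains.

\begin{lemma}\label{lem:detect}
Assume {\rm(H)}, and let $Z_T$ be closed in $D$. If $(x,x^*)\in T^\rho_D$ and $x+r\Sigma(x^*)\subset R_r(T)$ for some $r>0$, then $x^*\in\widehat T(x)$.
\end{lemma}
\begin{proof}
If $x\in Z_T$, then $\widehat T(x)=T^\rho(x)$. So let $x\notin Z_T$. For each $u\in\Sigma(x^*)$, there are $(y,y^*)\in T$ and $v\in\Sigma(y^*)$ with $x+ru=y+rv$. Then
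\begin{align*}
\inner{y-x}{x^*}&=r(\|x^*\|-\inner{v}{x^*})\ge0,\\
\inner{x-y}{y^*}&=r(\|y^*\|-\inner{u}{y^*})\ge0.
\end{align*}
Since $(x,x^*)\in T^\rho$, both numbers vanish. In other words, $v\in\Sigma(x^*)$ and $u\in\Sigma(y^*)$.

If $x^*\ne0$, we get $v=u$ and $y=x$. Then $y^*\ne0$ and $\Sigma(y^*)=\Sigma(x^*)$, so $x^*$ is a positive multiple of $y^*\in T(x)$, as required.

It remains to exclude $x^*=0$. In this case, take $a^*\in T(x)$, which is non-zero, and put $e=\Sigma(a^*)$. Apply the first paragraph to $u_k=(1-1/k)e\in\Sigma(0)$, obtaining $y_k$, $y_k^*$ and $v_k$. From $u_k\in\Sigma(y_k^*)$ and $\|u_k\|<1$ we deduce $y_k^*=0$. Pseudomonotonicity then gives $\inner{y_k-x}{a^*}\le0$, that is, $\inner{v_k}{a^*}\ge(1-1/k)\|a^*\|$. By~\eqref{eq:lur}, $v_k\to e$. Thus the zeros $y_k=x+r(u_k-v_k)$ converge to $x\in D\setminus Z_T$, a contradiction.
\end{proof}

The following theorem has the same generality as Theorem~\ref{teo:BC}. It asks only for the existence of some solution, in place of an equality of graphs.

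\begin{theorem}\label{teo:general}
For a pseudomonotone operator $T$ on a Banach space, the following conditions are equivalent:
\begin{enumerate}
\item $T$ is $D$-maximal;
\item $Z_T$ is closed in $D$, and $S(T,K)\ne\emptyset$ for every convex body $K$ such that $S((\widehat T)^\rho_D,K)\ne\emptyset$.
\end{enumerate}
Under {\rm(H)}, for any fixed $r>0$, they are also equivalent to
\begin{enumerate}
\setcounter{enumi}{2}
\item $Z_T$ is closed in $D$ and $R_r(T)=R_r((\widehat T)^\rho_D)$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $T$ is $D$-maximal, then $(\widehat T)^\rho_D=\widehat T$ has the same zeros and the same Stampacchia solutions as $T$. As the zeros of a polar form a closed set, {\it 2} and {\it 3} follow. That {\it 3} implies {\it 1} is a consequence of Lemma~\ref{lem:detect}, \eqref{eq:chain} and Theorem~\ref{teo:BC}.

Assume {\it 2}, and let $(x,x^*)\in(\widehat T)^\rho_D\subset T^\rho$. We must show that $x^*\in\widehat T(x)$, and again we may suppose that $x\notin Z_T$. If $x^*=0$, then for each $\varepsilon>0$ there is $(y,y^*)\in T$ such that $y$ minimizes $y^*$ over $B(x,\varepsilon)$. We get $\varepsilon\|y^*\|=\inner{x-y}{y^*}\le0$, so $y\in Z_T$. This contradicts the closedness of $Z_T$ in $D$. Hence $x^*\ne0$, and
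\[
K=\{y\in X:\|y-x\|^2\le\inner{y-x}{x^*}\}
\]
is a convex body over which $x$ minimizes $x^*$. By {\it 2}, there is $(y,y^*)\in T$ such that $y$ minimizes $y^*$ over $K$. The numbers $\inner{y-x}{x^*}$ and $\inner{x-y}{y^*}$ are non-negative, so both vanish. Thus $y=x$ and $y^*\ne0$. Whenever $\inner{d}{x^*}>0$, we have $x+td\in K$ for small $t>0$, and therefore $\inner{d}{y^*}\ge0$. It follows that $x^*$ is a positive multiple of $y^*$.
\end{proof}

The ball resolvent allows us to compute the right-hand side in item {\it 3}.

\begin{definition}
Assume (H), and let $D$ be admissible. The \emph{exceptional set} $E_r(T)$ is the set of $z\in\Omega_r$ such that $(P_r(z),n_r(z))$ is tied with some element of $T$.
\end{definition}

This definition involves no polar: $x=P_r(z)$ is the Minty solution on $B(z,r)\cap D$, and $n_r(z)$ is the inner unit normal to the ball at $x$. A tie with $(y,y^*)\in T$ means either that $y-x$ points into the ball and is annihilated by $y^*$, or that $y$ lies on the tangent hyperplane at $x$ and $\inner{x-y}{y^*}>0$. By Theorem~\ref{teo:param},
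\begin{equation}\label{eq:E}
E_r(T)=\Phi_r(G\setminus T^\rho).
\end{equation}
In particular, whether $E_r(T)$ is empty does not depend on $r$. We now state our main result.

\begin{theorem}\label{teo:main}
Assume {\rm(H)}. Let $T$ be a pseudomonotone operator with admissible domain $D$, and fix $r>0$. Then $R_r(T)\subset\Lambda_r(T)\setminus E_r(T)$. Moreover, $T$ is $D$-maximal if, and only if, $Z_T$ is closed in $D$ and
\[
\ran(I+r\Sigma\circ T)=\Lambda_r(T)\setminus E_r(T).
\]
When $D$ is closed and convex, the right-hand side equals $(D+r\B)\setminus E_r(T)$.
\end{theorem}
\begin{proof}
We first argue as in~\cite[Proposition 5.6]{BC}. Let $(x,x^*),(y,y^*)\in T^\rho_D$, with $x\ne y$. There is $(w,w^*)\in T$ with $w$ strictly between $x$ and $y$, and~\eqref{eq:sign} gives
\begin{equation}\label{eq:between}
\sgn\inner{y-x}{x^*}\le\sgn\inner{y-x}{w^*}\le\sgn\inner{y-x}{y^*}.
\end{equation}
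So $T^\rho_D$ is pseudomonotone. As it contains $\widehat T$, it is contained in $(\widehat T)^\rho_D$, and~\eqref{eq:chain} yields $(\widehat T)^\rho_D=T^\rho_D$.

The zeros of $T^\rho_D$ are the points of $Z$, and they contribute $Z+r\B$ to $R_r(T^\rho_D)$. Over $D\setminus Z$, the normalized elements of $T^\rho_D$ are exactly those of $G\cap T^\rho$. Since $\Phi_r:G\to\Omega_r$ is a bijection, \eqref{eq:E} gives
\begin{equation}\label{eq:polarrange}
R_r(T^\rho_D)=(Z+r\B)\cup(\Omega_r\setminus E_r(T))=\Lambda_r(T)\setminus E_r(T).
\end{equation}
The assertions now follow from $T\subset T^\rho_D$, Theorem~\ref{teo:general} and~\eqref{eq:Lambda}.
\end{proof}

The first paragraph of this proof does not use (H). Together with Theorem~\ref{teo:BC}, it shows that an operator with admissible domain is $D$-maximal exactly when
\begin{equation}\label{eq:dmax}
Z_T=Z\quad\text{and}\quad\cones(T(x))=T^\rho(x)\ \text{ for all }x\in D\setminus Z.
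\end{equation}

\begin{remark}
Closedness of $Z_T$ cannot be dropped. On $\R$, let $T(x)=\{0\}$ for $x<0$ and $T(x)=\{1\}$ for $x\ge0$. Then $R_r(T)=\R$, but $0\in Z\setminus Z_T$.

The formula for closed convex domains also needs reflexivity. By James' theorem, a non-reflexive space has a functional $a^*$ that does not attain its norm. The operator $T=X\times\{a^*\}$ is $D$-maximal, and no element of $T^\nu=X\times\cone\{a^*\}$ is tied with an element of $T$. Yet $R_r(T)=\emptyset$.
\end{remark}

Lemma~\ref{lem:detect} also applies to operators that are nowhere locally bounded and whose domain has no interior, as the next corollary shows.

\begin{corollary}
Let $T$ be maximal monotone on a reflexive space. Suppose that no non-zero functional attains its supremum over $D$, as happens when $D$ is open or dense. Then $T$ is $D$-maximal pseudomonotone.
\end{corollary}
\begin{proof}
We may assume (H). The set $Z_T$ is closed. Let $(x,x^*)\in T^\rho_D$. If $x^*=0$, then $(x,0)$ is monotonically related to $T$, so it belongs to $T$. Otherwise, we may suppose that $\|x^*\|=1$. Put $u=\Sigma(x^*)$ and choose $y\in D$ with $\inner{y-x}{x^*}>0$. As $r\to\infty$,
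\[
\|u-(y-x)/r\|=1-\inner{y-x}{x^*}/r+o(1/r).
\]
Hence $y$ is interior to $B=B(x+ru,r)$ for large $r$. Since $D$ meets the interior of $B$, Rockafellar's sum theorem shows that the sum of $T$ and the normal cone operator of $B$ is maximal monotone. Its domain is bounded, so it has a zero; see~\cite{Rock} for both facts. This means that $x+ru\in R_r(T)$, and Lemma~\ref{lem:detect} gives $x^*\in\widehat T(x)$. We conclude by~\eqref{eq:chain} and Theorem~\ref{teo:BC}.
\end{proof}

\section{On the exceptional set}
Two examples show that $E_r(T)$ cannot be removed from Theorem~\ref{teo:main}, even for operators defined on a whole Euclidean space. In the first, the range is not dense.

\begin{example}\label{exa:strip}
On $\R^2$, let $T(x)=\{e_2\}$ if $x_2\ge0$, and $T(x)=\{e_1\}$ if $x_2<0$. This operator is pseudomonotone, because $x_2\ge0>y_2$ implies $\inner{y-x}{e_2}<0$. Let $x^*\in T^\rho(x)$. If $x_2\ne0$, then $T$ is constant near $x$, and~\eqref{eq:sign} gives $x^*\in\cones(T(x))$. If $x_2=0$, testing~\eqref{eq:sign} at $y=x\pm e_1$ gives $x_1^*=0$, and testing at $y=x-e_1-e_2$ gives $x_2^*>0$. So $T$ is $D$-maximal. On the other hand, $R_r(T)=\{z:z_2<0\text{ or }z_2\ge r\}$. Hence $E_r(T)$ is the strip $\{z:0\le z_2<r\}$.
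\end{example}

\begin{example}
Let $A$ be any subset of the unit circle. On $\R^2\times\R$, define
\[
T(p,t)=\begin{cases}\{(p,0)\},&\text{if }\|p\|>1\text{ or }p\in A,\\ \{e_3\},&\text{otherwise.}\end{cases}
\]
Each branch is monotone. If $(p,t)$ falls in the first case and $(q,s)$ in the second, then $\|q\|\le1\le\|p\|$ and $q\ne p$, so $\inner{q-p}{p}<0$. Thus $T$ is pseudomonotone. Also $Z=\emptyset$, since $(0,t-1)\in V_T(p,t)$.

Let $\|p\|=1$ and $x=x^*=(p,0)$. If $\inner{q-p}{p}>0$, then $\|q\|>1$ and $\inner{p-q}{q}<0$. Therefore $(x,x^*)\in G$. This pair belongs to $T$ if $p\in A$, and it is tied with $((p,-1),e_3)\in T$ if $p\notin A$. Consequently,
\[
((1+r)p,0)\in E_r(T)\quad\Longleftrightarrow\quad p\notin A.
\]
The operator $T^\rho$ is pseudomonotone and contains every pseudomonotone extension of $T$, so it is maximal. By~\eqref{eq:polarrange}, $R_r(T^\rho)=\R^3\setminus E_r(T)$. Choosing $A$ non-Borel, we obtain a $D$-maximal operator for which the range in Theorem~\ref{teo:main} is not a Borel set.
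\end{example}

In these examples the ties occur over a line and over a cylinder. In a separable space, they always occur over countably many \emph{Lipschitz hypersurfaces}. By this we mean sets $\{h+\varphi(h)v:h\in H\}$, where $H$ is a closed subspace of codimension one, $v\notin H$, and $\varphi:H\to\R$ is Lipschitz. The proof adapts the argument of Zaj\'{\i}\v{c}ek~\cite{Zaj} for monotone operators. Generic single-directionality was obtained in~\cite{Had03,AE} under regularity assumptions, which are not needed here.

\begin{proposition}\label{pro:thin}
Let $X$ be separable and let $D$ be arbitrary. There is a set $N$, covered by countably many Lipschitz hypersurfaces, such that, for all $x\in D\setminus N$ and $a^*\in T(x)$,
\[
\widehat T(x)=(\widehat T)^\rho(x)=T^\rho(x)=\cones\{a^*\},
\]
and $T^\nu(x)=\cone\{a^*\}$ if $a^*\ne0$. In the setting of Theorem~\ref{teo:main}, $P_r(E_r(T))\subset N$.
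\end{proposition}
\begin{proof}
Let $N$ be the set of $x\in D$ for which there are $a_x^*\in T(x)$ and $b_x^*\notin\cones\{a_x^*\}$ such that either $b_x^*\in T^\rho(x)$, or both functionals are non-zero and $b_x^*\in T^\nu(x)$. By~\eqref{eq:chain} and~\eqref{eq:E}, only the covering property needs proof.

For $x\in N$, let $(\alpha,\beta)$ be $(0,-1)$ if $a_x^*=0$, $(1,0)$ if $b_x^*=0$, and $(1,-1)$ otherwise. The set
\[
\{d\in X:\sgn\inner{d}{a_x^*}=\alpha,\ \sgn\inner{d}{b_x^*}=\beta\}
\]
is non-empty and open. So it contains a ball $B(v,1/k)$, with $k$ a positive integer and $v\ne0$ in a fixed countable dense set. This divides $N$ into countably many classes, according to $(\alpha,\beta,v,k)$.

Let $x,y$ belong to one class, and suppose that $y-x\in\cones(B(v,1/k))$. Then $\sgn\inner{y-x}{a_x^*}=\alpha>\beta=\sgn\inner{y-x}{b_y^*}$. Thus $b_y^*\notin T^\rho(y)$, and even $b_y^*\notin T^\nu(y)$ when $(\alpha,\beta)=(1,-1)$. This contradicts the choice of $b_y^*$.

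Now write $X=H\oplus\R v$, with $H$ closed, and let $x=h+sv$ and $y=h'+s'v$ be in the class. If $s'>s$, then $v+(h'-h)/(s'-s)\notin B(v,1/k)$. Hence $|s'-s|\le k\|h'-h\|$ in all cases. The class is therefore the graph of a Lipschitz function on a subset of $H$, and such a function has a Lipschitz extension to $H$.
\end{proof}

In finite dimension, the exceptional set appears precisely when closing the normalized graph destroys pseudomonotonicity.

\begin{proposition}\label{pro:closable}
Let $X$ be a Euclidean space and let $D$ be open. Let $\Gamma$ be the closure in $(D\setminus Z)\times X^*$ of
\[
\{(x,x^*/\|x^*\|):(x,x^*)\in T,\ x\notin Z\}.
\]
Then $E_r(T)=\emptyset$ if, and only if, $\Gamma$ is pseudomonotone.
\end{proposition}
\begin{proof}
Since $T^\nu$ is closed, $\Gamma\subset G$. If $E_r(T)=\emptyset$, then $G$ is contained in the pseudomonotone operator $T^\rho_D$, and so is $\Gamma$.

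Conversely, let $\Gamma$ be pseudomonotone. As $D\setminus Z$ is open, given $(x,x^*)\in\Gamma$ and $(y,y^*)\in T$ with $y\ne x$, we obtain~\eqref{eq:between} from an intermediate point $w\in D\setminus Z$. Thus $\Gamma\subset T^\rho$. Fix $x\in D\setminus Z$. Then $L=\co(\Gamma(x))$ is a non-empty compact convex subset of $T^\rho(x)$, so $0\notin L$ and $\cone(L)$ is closed.

Suppose that $\inner{d}{a^*}<0$ for all $a^*\in L$. Every cluster point, as $t\downarrow0$, of normalized elements of $T(x+td)$ lies in $L$. By compactness of the sphere, $x+td\in V_T(x)$ for small $t>0$. Hence $\inner{d}{x^*}\le0$ for all $x^*\in T^\nu(x)$. Such vectors $d$ exist, since $0\notin L$, and so they are dense in the polar cone of $L$. The bipolar theorem gives $T^\nu(x)\subset\cone(L)\subset T^\rho(x)\cup\{0\}$. Therefore $G\subset T^\rho$.
\end{proof}

\section{On variational inequalities}
We finish with the operators for which Minty's theorem holds without exceptions. That continuity conditions such as item {\it 6} below imply $D$-maximality, on convex domains, goes back to Hadjisavvas~\cite{Had03}, as does the idea of passing to an equivalent upper semicontinuous operator. Here that regularity is deduced from solvability on balls and closedness of the set of zeros.

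\begin{theorem}\label{teo:regular}
Assume {\rm(H)}. Let $T$ be pseudomonotone with open domain $D$, and fix $r>0$. The following conditions are equivalent:
\begin{enumerate}
\item $T$ is $D$-maximal and $E_r(T)=\emptyset$;
\item $S(T,K)=M(T,K)\ne\emptyset$ for every convex body $K\subset D$;
\item $Z_T$ is closed in $D$ and $S(T,B)\ne\emptyset$ for every closed ball $B\subset D$.
\end{enumerate}
If $D=X$, they are equivalent to
\begin{enumerate}
\setcounter{enumi}{3}
\item $Z_T$ is closed and $\ran(I+r\Sigma\circ T)=X$.
\end{enumerate}
If $X$ is finite dimensional, conditions 1 to 3 are equivalent to each of the following:
\begin{enumerate}
\setcounter{enumi}{4}
\item $T$ is $D$-maximal, and $x\mapsto\cone(T(x))$, for $x\in D\setminus Z_T$, has closed graph in $(D\setminus Z_T)\times X^*$;
\item $T$ is equivalent to a pseudomonotone operator that is upper semicontinuous on $D$ and has compact convex values.
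\end{enumerate}
\end{theorem}
\begin{proof}
By~\eqref{eq:E} and~\eqref{eq:dmax}, condition {\it 1} implies
\begin{equation}\label{eq:reg}
Z_T=Z\quad\text{and}\quad\cone(T(x))=T^\nu(x)\ \text{ for all }x\in D\setminus Z.
\end{equation}
Assume {\it 1}, and let $K\subset D$ be a convex body. Lemma~\ref{lem:kkm} gives $M(T,K)\ne\emptyset$. Let $x\in M(T,K)$. If $x\in Z=Z_T$, then $x\in S(T,K)$. Otherwise the same conclusion follows from Lemma~\ref{lem:sep} and~\eqref{eq:reg}. This proves {\it 2}.

Assume {\it 2}. Any $x\in Z$ belongs to $M(T,B(x,\varepsilon))=S(T,B(x,\varepsilon))$ for small $\varepsilon$, which forces $0\in T(x)$. So $Z_T=Z$ is closed in $D$, and {\it 3} holds.

Assume {\it 3}. For $x\in D$, choose $s>0$ with $B(x,2s)\subset D$. By~\eqref{eq:range}, $B(x,s)\subset R_s(T)$. Lemma~\ref{lem:detect} gives $T^\rho(x)=\widehat T(x)$, so $T$ is $D$-maximal. If $(x,x^*)\in G$, then $\Phi_s(x,x^*)$ belongs to $R_s(T)$, which is disjoint from $E_s(T)$. Hence $(x,x^*)\in T^\rho$, by~\eqref{eq:E}. Thus $G\subset T^\rho$, and {\it 1} holds.

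When $D=X$, we have $\Lambda_r(T)=X$, and Theorem~\ref{teo:main} shows that {\it 1} and {\it 4} are equivalent.

Now let $X$ be finite dimensional. Condition {\it 1} implies {\it 5}, by~\eqref{eq:reg} and the closedness of $T^\nu$. Assume {\it 5}, so that~\eqref{eq:dmax} holds. For $x$ in the open set $D\setminus Z$, let $U(x)$ be the set of unit elements of $\cone(T(x))$. The map $U$ is bounded and has closed graph. Hence $x\mapsto\co(U(x))$ is upper semicontinuous with compact values, and $\co(U(x))\subset T^\rho(x)=\cones(T(x))$. Put $\delta(x)=\min\{1,\dist(x,Z)\}$, with $\delta=1$ if $Z=\emptyset$, and define
\[
F(x)=\begin{cases}\delta(x)\co(U(x)),&x\in D\setminus Z,\\ \{0\},&x\in Z.\end{cases}
\]
Then $F\subset T^\rho_D$ is pseudomonotone and equivalent to $T$. It is upper semicontinuous on $D\setminus Z$, and also at points of $Z$, since the elements of $F(x)$ have norm at most $\delta(x)$. This proves {\it 6}.

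Finally, let $F$ be an operator as in {\it 6}. Then $Z_T=Z_F$ is closed in $D$. Given $B=B(z,s)\subset D$, apply Kakutani's fixed point theorem to
\[
(x,x^*)\mapsto(z-s\Sigma(x^*))\times F(x)
\]
on the compact convex set $B\times\co(F(B))$. A fixed point gives an element of $S(F,B)=S(T,B)$, and {\it 3} follows.
\end{proof}

In particular, for an everywhere defined pseudomonotone operator with a closed set of zeros, solvability of the Stampacchia problem on the balls of one radius implies its solvability on every convex body. Example~\ref{exa:strip} shows that $D$-maximality alone does not imply the conditions of Theorem~\ref{teo:regular}.

\end{document}
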